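# Sharp Limits of Distribution-Free Moment Constraints for Safety at High Relative Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much safety can be certified from the moments of a control barrier condition when the system dynamics follow a Gaussian process. At a fixed state and input, we consider certificates that, like Cantelli's inequality, are valid for every distribution with the given moments, and we allow them to use all moments. Let the true violation probability be at most $\delta$. In the worst case over models, the smallest certifiable risk as $\delta\to0$ has order $(\log\frac1\delta)^{-1/2}$ at relative degrees three and four, and order $(\log\log\frac1\delta)^{-1/2}$ at relative degree five. The constants do not depend on the dimension or the kernel. From relative degree six on, the certifiable risk can exceed $0.71$ although the true risk is zero.

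## 1 Introduction

A robot that learns its dynamics during operation must decide whether an input is safe while its model is still uncertain. Control barrier functions (Ames et al., 2019) reduce this decision to the sign of one scalar, the *control barrier condition* (CBC). Exponential barrier functions (Nguyen and Sreenath, 2016) do so at any relative degree $r$.

Khojasteh et al. (2020) model the dynamics by a matrix variate Gaussian process (GP) and impose a chance constraint on the CBC. For $r=1$ the CBC is Gaussian and the constraint is handled exactly. For $r\ge2$ they replace it, through Cantelli's inequality, by a condition on the mean and variance. Dhiman et al. (2023) formulate the resulting controller as a second-order cone program.

A natural way to make this controller less conservative is to use more moments. Optimal moment bounds can be computed by semidefinite programming (Bertsimas and Popescu, 2005), and Li et al. (2026) study the exact bound under a kurtosis constraint. Jasour et al. (2018) bound collision risk through the moments of a scalar constraint function. For bounded uncertainty, their bounds converge to the true risk.

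Gaussian uncertainty is unbounded, and a polynomial of Gaussian variables need not be determined by its moments. Berg (1988) proved this for the cube and the sixth power of a normal variable, among others, and Slud (1993) studied multivariate polynomials. Cristi et al. (2026) construct distributions with identical moments and widely separated quantiles, and derive limits for robust optimization. These results do not say how large the certified risk can be for a Gaussian polynomial whose true risk is small. That is the quantity that decides whether a safe input is rejected.

This paper has three **contributions**. First, we construct matrix variate GP systems of every relative degree $r\ge3$ on which all distribution-free moment constraints greatly overestimate the risk. Second, we give polynomial certificates that match these lower bounds up to constants for $r=3,4,5$, in every dimension. Third, we determine how the rates change, up to constants in the exponent, when the safety threshold is relaxed.

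To our knowledge, the rates for $r=3,4,5$ are new. The case $r\le2$ is classical. For $r\ge6$, the existence of some positive lower bound follows from Berg's theorem and classical moment theory, and we make the bound explicit. **Notation and proofs are in the appendix.**

## 2 Background

### 2.1 Barrier Conditions under Gaussian Process Dynamics

Consider the system
$$\dot{\mathbf x}=f(\mathbf x)+g(\mathbf x)\mathbf u \tag{1}$$
with safe set $\{h\ge0\}$, where $h$ is a known $C^r$ function of relative degree $r$. The matrix $F=[f\ \ g]$ follows a GP, prior or posterior, with $C^{r-1}$ sample paths. It is *matrix variate* if the covariance of $\mathrm{vec}(F)$ has the form $\mathbf B(\mathbf x,\mathbf x')\otimes\mathbf A$.

For gains $K_0,\dots,K_{r-1}$ and a threshold $\zeta$, set
$$\mathrm{CBC}^{(r)}=\mathcal L_f^rh+(\mathcal L_g\mathcal L_f^{r-1}h)\mathbf u+\sum_{j=0}^{r-1}K_j\mathcal L_f^jh,\qquad Y=\mathrm{CBC}^{(r)}(\mathbf x,\mathbf u)-\zeta. \tag{2}$$
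The *true risk* at a fixed state and input is $\mathbb P(Y<0)$.

By induction, each term in (2) is a polynomial of degree at most $r$ in the entries of $F$ and their derivatives at $\mathbf x$. These are jointly Gaussian. Hence $Y$ is either constant, in which case two moments determine it, or belongs to
$$\mathcal P_r=\{q(\mathbf Z): q\text{ a nonconstant real polynomial},\ \deg q\le r,\ \mathbf Z\sim\mathcal N(0,I_d),\ d\ge1\}.$$

### 2.2 Moment Constraints

For $N\le\infty$, let $\mathcal M_N(Y)$ be the set of probability measures on $\mathbb R$ whose first $N$ moments equal those of $Y$. Define
$$\rho_N(Y)=\sup_{\nu\in\mathcal M_N(Y)}\nu\big((-\infty,0)\big),\qquad \rho(Y)=\inf_{N<\infty}\rho_N(Y).$$
Then $\mathbb P(Y<0)\le\rho_\infty(Y)\le\rho(Y)$.

A *moment constraint* with tolerance $\alpha$ is a condition on the moments of $Y$ that implies risk at most $\alpha$ for every distribution with those moments. It can accept an input only if $\rho_\infty(Y)\le\alpha$. Conversely, if $\rho(Y)<\alpha$, then a constraint using finitely many moments accepts it.

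The constraint of Khojasteh et al. (2020) is the case $N=2$, since $\rho_2(Y)=\mathrm{Var}[Y]/\mathbb E[Y^2]$ when $\mathbb E[Y]>0$.

We use the following classical result (Akhiezer, 1965, Chapters 2–3; see also Simon, 1998).

**Theorem 1 (Maximal mass).** *Let $Y$ have finite moments of all orders and infinite support. For $y_0\in\mathbb R$, let*
$$\lambda_Y(y_0)=\inf\{\mathbb E[P(Y)^2]:P\text{ a real polynomial},\ P(y_0)=1\}.$$
*Then some $\nu\in\mathcal M_\infty(Y)$ has $\nu(\{y_0\})=\lambda_Y(y_0)$.*

## 3 Problem Statement

We compare the true risk with the smallest risk that moments can certify. To measure the role of the threshold, we also allow the certificate to use a threshold lowered by $\varepsilon\|Y\|_2$, where $\|Y\|_2$ is the root mean square of $Y$.

**Problem 1.** Given $r$, $\delta\in[0,1)$ and $\varepsilon\in[0,1]$, determine
$$R_r(\delta,\varepsilon)=\sup\ \rho\big(Y+\varepsilon\|Y\|_2\big).$$
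The supremum is over all models of relative degree $r$ as in Sec. 2.1, of any dimension, and all states and inputs with $\mathbb P(Y<0)\le\delta$.

## 4 Limits of Moment Constraints

Write $L=\log(1/\delta)$ and $\ell=\sqrt{2L}$.

**Theorem 2.** *There are absolute constants $c,C,\delta_0>0$ such that the following hold for all $\varepsilon\in[0,1]$.*

1. *If $r\le2$, then $\rho(Y)=\mathbb P(Y<0)$ in every model.*
2. *If $r\in\{3,4\}$ and $0<\delta\le\delta_0$, then*
$$\frac{c}{\sqrt L}\,e^{-C\sqrt{\varepsilon L}}\le R_r(\delta,\varepsilon)\le\frac{C}{\sqrt L}\,e^{-c\sqrt{\varepsilon L}}.$$
3. *If $r=5$ and $0<\delta\le\delta_0$, then*
$$\frac{c}{\sqrt{\log L}}\,L^{-C\sqrt\varepsilon}\le R_5(\delta,\varepsilon)\le\frac{C}{\sqrt{\log L}}\,L^{-c\sqrt\varepsilon}.$$
4. *If $r\ge6$, then $R_r(\delta,0)>0.71$ and $R_r(\delta,\varepsilon)>0.03$ for every $\delta\in[0,1)$.*

*The lower bounds also hold with $\rho_\infty$ in place of $\rho$. They are realized by single-input matrix variate GP models in which every sample path has relative degree $r$.*

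Suppose a moment constraint with a small tolerance $\alpha$ is to accept, in every model, all inputs of true risk at most $\delta$. By Theorem 2, this requires $\delta\le\exp(-c/\alpha^2)$ for $r=3,4$ and $\delta\le\exp(-\exp(c/\alpha^2))$ for $r=5$. For $r\ge6$ it is impossible.

The lower bounds start from a system that produces any prescribed polynomial. Given $q(z)=\sum_{j=0}^rq_jz^j$, take the state $(x_1,\dots,x_r,v,w)$ and
$$\begin{gathered}
\dot x_i=x_{i+1}\ \ (i<r),\qquad \dot x_r=u,\qquad \dot v=\xi(v),\qquad \dot w=1,\\
h=x_1+\frac1{r!}\sum_{j=0}^rq_jv^jw^{r-j}.
\end{gathered}\tag{3}$$
Here $\xi$ is a centered GP with kernel $\kappa(v,v')=e^{-(v-v')^2/2}$. This is a chain of integrators that must avoid a boundary with uncertain motion. Only one drift component is unknown, and the model is matrix variate with $\mathbf A=\mathbf e_{r+1}\mathbf e_{r+1}^\top$ and $\mathbf B=\kappa\,\mathrm{diag}(1,0)$.

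**Proposition 1.** *Every sample path of (3) has relative degree $r$. At the safe state $(1,0,\dots,0)$ and the input $u_*=\zeta-K_0$, we have $Y=q(Z)$ with $Z=\xi(0)\sim\mathcal N(0,1)$. At this state, all Lie derivatives in (2) other than $\mathcal L_f^rh$ are deterministic.*

In particular, joint moments of these Lie derivatives carry no more information than the moments of $Y$.

We next need a distribution with the moments of $q(Z)$ and a large atom at a negative point. The following lemma is a quantitative form of the Szegő–Krein logarithmic integral argument (cf. Simon, 1998, Proposition 1.7). A finite parameter $b$ lets it use the remote negative tail, which the cubic case needs.

**Lemma 1.** *Let $a>0$, $b\in(0,\infty]$ and $T(s)=s^2/(1-s^2/b)$. Let $z(s)$ be a real, injective $C^1$ function on $(0,\infty)$ minus a finite set, with $q(z(s))=T(s)$. Let $S$ have density $2a/(\pi(a^2+s^2))$ on $(0,\infty)$. If $z(S)^2$ and $\log|z'(S)|$ are integrable, then*
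$$\lambda_{q(Z)}\Big(-\frac{a^2}{1+a^2/b}\Big)\ge\sqrt{2\pi}\,a\,\exp\mathbb E\Big[\log|z'(S)|-\tfrac12z(S)^2\Big]. \tag{4}$$
*If $q$ is even and $z>0$, the right side may be doubled.*

**Proposition 2.** *The variables*
$$Z^2(1+Z/\ell),\qquad Z^4(1+Z/\ell),\qquad Z^6$$
*have true risk at most $\delta$. For these variables, $\rho_\infty(Y+\varepsilon\|Y\|_2)$ satisfies the lower bounds in parts 2, 3 and 4 of Theorem 2, respectively.*

**Remark 1.** The lower bounds concern distribution-free constraints on the CBC. They do not apply to methods that also use its Gaussian structure, such as posterior sampling or confidence sets for $F$ and its derivatives.

## 5 Moment Constraints That Attain the Limits

One family of polynomials gives the upper bounds in parts 2 and 3. Define $p_j$ and $G_{N,\Omega}$ by
$$\cos(\sqrt y\,\operatorname{artanh}w)=\sum_{j\ge0}p_j(y)w^{2j},\qquad G_{N,\Omega}(y)=\frac1\Omega\int_0^\Omega\sum_{j=0}^Np_j(y)\tanh^{2j}(t)\,dt.$$
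The generating function is of Meixner–Pollaczek type. Bizeul and Klartag (2025) use such functions for polynomial approximation under exponential weights. Here $G_{N,\Omega}$ approximates the entire function
$$G_\Omega(y)=\frac{\sin(\Omega\sqrt y)}{\Omega\sqrt y}.$$

**Lemma 2.** *Let $\Omega>0$. Then $G_{N,\Omega}$ is a polynomial of degree at most $N$ in $-y$, with nonnegative coefficients and constant term $1$. For $y\le0$ it increases to $G_\Omega(y)\le e^{\Omega\sqrt{|y|}}$ as $N\to\infty$. For $y\ge-1$,*
$$|G_{N,\Omega}(y)-G_\Omega(y)|\le e^{\sqrt{y_+}}\Delta,\qquad \Delta=\exp(2\Omega-Ne^{-2\Omega}). \tag{5}$$
*For $Y\in\mathcal P_r$ and $\eta\ge0$,*
$$\rho_{2N}(Y+\eta)\le\frac{\mathbb E[G_{N,\Omega}(Y)^2]}{G_{N,\Omega}(-\eta)^2}. \tag{6}$$

Increasing $\Omega$ reduces the contribution of small positive values of $Y$ to (6), but increases that of the negative tail. We therefore need to control both regions together, uniformly in the dimension.

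Our tool is a Gaussian form of the localization lemma of Lovász and Simonovits (1993). The idea of lowering the rank to one while preserving an integral is that of Eldan et al. (2022). We include a direct proof of the version we need.

**Lemma 3.** *Let $\phi_1,\phi_2:\mathbb R^d\to\mathbb R$ be bounded and lower semicontinuous, with $\mathbb E[\phi_i(\mathbf Z)]>0$ for $i=1,2$. Then there are $\mathbf m,\mathbf v\in\mathbb R^d$ with $\mathbb E[\phi_i(\mathbf m+Z\mathbf v)]>0$ for $i=1,2$.*

For a quartic that is rarely negative, a heavy negative tail excludes a large mass near zero. This tradeoff is why relative degree four is no worse than three.

**Proposition 3.** *Let $L$ exceed an absolute constant, and let $Y\in\mathcal P_4$ satisfy $\mathbb P(Y<0)\le e^{-L}$. If $s,y>0$ and $\mathbb P(Y<-y)>e^{-s}$, then*
$$\mathbb P\big(|Y|<t\,y/s^2\big)\le C\sqrt t/\ell\qquad\text{for all }t\ge1.$$

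A quintic that is rarely negative obeys the tail and small-ball bounds of a quartic over a limited range.

**Proposition 4.** *Let $L$ exceed an absolute constant, and let $Y\in\mathcal P_5$ satisfy $\mathbb P(Y<0)\le e^{-L}$. Then*
$$\mathbb P\big(|Y|>Cs^2\|Y\|_2\big)\le e^{-s}\quad(1\le s\le L),\qquad \mathbb P\big(|Y|<\tau\|Y\|_2\big)\le C\tau^{1/4}\quad(\tau\ge\ell^{-4}).$$

Proposition 3 permits $\Omega$ of order at least $\sqrt L$, and Proposition 4 permits $\Omega$ of order $\log L$. For $r=5$ the resulting certificate uses $2\lceil\sqrt L\rceil$ moments. For $r=3,4$ it uses a finite number that may depend on $Y$.

## 6 Example

Take (3) with $r=6$ and $q(z)=z^6$, and suppose the actuator imposes $u\le u_*$. At the state in Proposition 1, the input $u_*$ satisfies the barrier condition with probability one. The chance-constrained program is therefore feasible at every confidence level.

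Since $\mathbb E[Y]=15$ and $\mathbb E[Y^2]=10395$, Cantelli's inequality certifies a risk of about $0.978$. By (7) below, some distribution with all the moments of $Y$ places mass at least
$$\tfrac23\sqrt{\pi/e}>0.716$$
at the point $-1/8$. A smaller input only moves this atom further left. Every moment constraint is therefore infeasible at every confidence level of $29\%$ or more.

## 7 Conclusion

Higher moments remove the conservatism of Cantelli's inequality, in the limit, for barrier conditions of relative degree at most two. At relative degrees three to five, the worst-case certifiable risk decays only at the logarithmic and doubly logarithmic rates of Theorem 2. From relative degree six on, it need not decay at all. A constraint that does better in the worst case must use more about the model than the moments of its barrier condition. Our results are pointwise in the state, and their consequences along closed-loop trajectories remain to be studied.

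## Appendix A. Notation and Standard Facts

Throughout, $Z$ is standard normal with density $\varphi$. We write $y_\pm=\max(\pm y,0)$ and $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. For a univariate polynomial, $\|q\|=\|q(Z)\|_2$. In degree at most five, this norm is equivalent to the largest absolute coefficient.

The letters $c,C$ denote positive absolute constants that may change between occurrences. Whenever $L$ appears, it exceeds a sufficiently large absolute constant.

We use $\mathbb P(|Z|>z)\le e^{-z^2/2}$ for $z\ge0$, the fact that members of $\mathcal P_r$ have no atoms, and the following inequalities.

- **Hypercontractivity** (Janson, 1997, Chapter 5). For $Y\in\mathcal P_r$ and $p\ge2$, $\|Y\|_p\le(p-1)^{r/2}\|Y\|_2$.
- **Small-ball inequality** (Carbery and Wright, 2001). If $q\ne0$ has degree at most $j$, where $1\le j\le5$, then $\mathbb P(|q(Z)|\le\tau\|q\|)\le C\tau^{1/j}$ for all $\tau>0$.

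## Appendix B. Proofs

### B.1 Lower Bounds

#### B.1.1 Proof of Proposition 1

Write $h=x_1+\psi(v,w)$ and $D=\xi(v)\partial_v+\partial_w$. Then $\mathcal L_f^jh=x_{j+1}+D^j\psi$ for $j<r$, and $\mathcal L_f^rh=D^r\psi$. Hence $\mathcal L_g\mathcal L_f^jh=0$ for $j\le r-2$, and $\mathcal L_g\mathcal L_f^{r-1}h=1$.

Along the flow of $D$ from the origin, $v=Zt+O(t^2)$ and $w=t$. Therefore $\psi=q(Z)t^r/r!+O(t^{r+1})$. It follows that $D^j\psi(0,0)=0$ for $j<r$ and $D^r\psi(0,0)=q(Z)$. At the given state, (2) becomes $Y=q(Z)+u+K_0-\zeta$. ∎

#### B.1.2 Proof of Lemma 1

Let $\tilde S$ be $S$ multiplied by an independent uniform sign, so that $\tilde S$ is Cauchy with scale $a$. The Poisson formula gives
$$\mathbb E\log|\tilde S-\omega|=\log|ia-\omega|\qquad\text{if }\operatorname{Im}\omega\le0.$$
If $\operatorname{Im}\omega>0$, the expectation equals $\log|ia-\bar\omega|\ge\log|ia-\omega|$. Taking $\omega=0$ and $\omega=-ia$ gives $\mathbb E\log S=\log a$ and $\mathbb E\log k(S)=-\log(2\pi a)$, where $k$ is the density of $S$.

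The point in (4) is $T(ia)$. Let $P$ be a polynomial with $P(T(ia))=1$. The rational function $P\circ T$ is even, and all its finite poles are real. Applying the formulas above to its linear factors gives
$$\mathbb E\log|P(T(S))|\ge\log|P(T(ia))|=0.$$
By a change of variables and Jensen's inequality,
$$\mathbb E[P(q(Z))^2]\ge\int_0^\infty P(T(s))^2\varphi(z(s))|z'(s)|\,ds\ge\exp\mathbb E\log\frac{P(T(S))^2\varphi(z(S))|z'(S)|}{k(S)}.$$
Substituting the values above proves (4). If $q$ is even and $z>0$, the branches $z$ and $-z$ have disjoint ranges and contribute equally to the first inequality. ∎

#### B.1.3 Proof of Proposition 2

The first two variables are negative exactly when $Z<-\ell$, which has probability at most $\delta$. The third is nonnegative. By Theorem 1, it suffices to bound $\lambda_Y$ from below at a point strictly less than $-\varepsilon\|Y\|_2$.

**The cubic.** Here $\|Y\|_2^2=3+15/\ell^2\le4$. Define $\chi(t)$ by
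$$\chi^2(1+\chi)=\frac{t^2}{1-t^2},$$
taking the positive root for $0<t<1$ and the unique real root, which is less than $-1$, for $t>1$. This function is injective, and
$$\chi'(t)=\frac{2t}{(1-t^2)^2(2\chi+3\chi^2)}>0.$$
Its limiting behavior is as follows.

- As $t\to0$, $\chi\sim t$ and $\chi'\to1$.
- As $t\to1$, $|\chi|\asymp|1-t|^{-1/3}$ and $\chi'\asymp|1-t|^{-4/3}$.
- As $t\to\infty$, $\chi$ has a finite limit below $-1$, and $\chi'\asymp t^{-3}$.

Thus $\int_0^\infty\chi(t)^2t^{-2}dt<\infty$ and $\log\chi'(t)\ge-C-3\log(1+t)$.

Apply Lemma 1 with $b=\ell^2$, $z(s)=\ell\chi(s/\ell)$ and $a=1/\ell+2\sqrt\varepsilon\le\ell$. We have
$$\mathbb E[z(S)^2]\le\frac{2a\ell}{\pi}\int_0^\infty\frac{\chi(t)^2}{t^2}\,dt\le Ca\ell,\qquad \mathbb E\log z'(S)\ge-C.$$
The point in (4) is at most $-a^2/2<-2\varepsilon$. At that point,
$$\lambda_Y\ge ca\,e^{-Ca\ell}\ge c\ell^{-1}e^{-C\ell\sqrt\varepsilon}.$$

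**The quintic.** Here $\|Y\|_2^2=105+945/\ell^2\le121$. Take $b=\infty$, and let $z(s)>0$ solve $z^4(1+z/\ell)=s^2$. This equation and its logarithmic derivative give
$$z^2\le\min(s,\ell^{2/5}s^{4/5}),\qquad z\ge\tfrac12\min(\sqrt s,1),\qquad \frac{2z}{5s}\le z'\le\frac z{2s}.$$
Take $a=1/\log\ell+4\sqrt\varepsilon\le5$. Since $z'\ge\frac15(s(1+s))^{-1/2}$, we have $\mathbb E\log z'(S)\ge-\frac12\log a-C$. Splitting the integral at $s=\ell^2$ gives
$$\mathbb E[z(S)^2]\le\frac a\pi\Big(\log\big(1+\ell^4/a^2\big)+10\Big)\le Ca\log\ell.$$
Finally, $-a^2<-16\varepsilon$, and (4) gives
$$\lambda_Y(-a^2)\ge c\sqrt a\,e^{-Ca\log\ell}\ge c(\log\ell)^{-1/2}\ell^{-C\sqrt\varepsilon}.$$

**The sixth power.** Take $b=\infty$ and $z(s)=s^{1/3}$. Then $\mathbb E\log z'(S)=-\log3-\frac23\log a$ and $\mathbb E[S^{2/3}]=a^{2/3}/\cos(\pi/3)=2a^{2/3}$. The doubled form of (4) gives
$$\lambda_{Z^6}(-a^2)\ge\frac{2\sqrt{2\pi}}3\,a^{1/3}\exp(-a^{2/3}). \tag{7}$$
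For $a^2=1/8$ the right side is $\frac23\sqrt{\pi/e}>0.71$. For $a=10.1$ it exceeds $0.03$, and $a^2>\sqrt{10395}=\|Z^6\|_2$. ∎

### B.2 Upper Bounds

#### B.2.1 Proof of Lemma 2

Expand $\cos(t\sqrt y)=\sum_k(-y)^kt^{2k}/(2k)!$. The function $\operatorname{artanh}w$ is odd and has nonnegative Taylor coefficients. Hence $p_0=1$, and for $j\ge1$ the function $p_j$ is a polynomial of degree at most $j$ in $-y$, with nonnegative coefficients and no constant term. Since $G_\Omega(y)=\Omega^{-1}\int_0^\Omega\cos(t\sqrt y)\,dt$, the first two claims follow.

On the unit disk, $|\operatorname{Im}\operatorname{artanh}w|<\pi/4$. Cauchy's estimate therefore gives $|p_j(y)|\le e^{\sqrt y}$ for $y\ge0$. For $-1\le y\le0$ we have $0\le p_j(y)\le p_j(-1)\le1$, because $\cosh(\operatorname{artanh}w)=(1-w^2)^{-1/2}$. Also $\tanh^2t\le1-e^{-2\Omega}$ on $[0,\Omega]$. Summing the geometric tail proves (5).

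The polynomial $G_{N,\Omega}^2$ is nonnegative, and it is at least $G_{N,\Omega}(-\eta)^2$ on $(-\infty,-\eta]$. Integrating it against any $\nu\in\mathcal M_{2N}(Y)$ proves (6). ∎

#### B.2.2 Proof of Lemma 3

Choose $K>\max_i\sup|\phi_i|$. Each $\phi_i+K$ is positive and lower semicontinuous, so it can be approximated from below, in Gaussian $L^1$, by smooth compactly supported functions. We may therefore assume that each $\phi_i$ is smooth and equals $-K$ outside a compact set.

For $0\preceq\Sigma\preceq I$, let
$$U_i(\mathbf m,\Sigma)=\mathbb E[\phi_i(\mathbf m+\Sigma^{1/2}\mathbf Z)],\qquad W=\min(U_1,U_2)-\gamma\operatorname{tr}\Sigma,$$
where $\gamma>0$ is small enough that $W(0,I)>0$. The function $W$ is continuous, and $U_i\to-K$ uniformly in $\Sigma$ as $|\mathbf m|\to\infty$. Thus $W$ attains a positive maximum at some $(\mathbf m,\Sigma)$. It suffices to show that $\operatorname{rank}\Sigma\le1$.

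Suppose the rank is at least two. Then the range of $\Sigma$ contains a unit vector $\mathbf e$ orthogonal to $\nabla_{\mathbf m}(U_1-U_2)$. Choose its sign so that $\partial_{\mathbf e}U_1=\partial_{\mathbf e}U_2\ge0$.

For small $s>0$, the matrix $\Sigma_s=\Sigma-s^2\mathbf e\mathbf e^\top$ is positive semidefinite. Let $\mathbf X_s\sim\mathcal N(\mathbf m,\Sigma_s)$ be independent of $Z$, so that $\mathbf X_s+sZ\mathbf e\sim\mathcal N(\mathbf m,\Sigma)$. By Taylor's theorem, in which the second-order terms cancel,
$$\begin{aligned}
U_i(\mathbf m+s\mathbf e,\Sigma_s)-U_i(\mathbf m,\Sigma)&=\mathbb E[\phi_i(\mathbf X_s+s\mathbf e)-\phi_i(\mathbf X_s+sZ\mathbf e)]\\
&=s\,\mathbb E[\partial_{\mathbf e}\phi_i(\mathbf X_s)]+O(s^3)\\
&=s\,\partial_{\mathbf e}U_i(\mathbf m,\Sigma)+O(s^3).
\end{aligned}$$
So $W$ increases by at least $\gamma s^2-O(s^3)$, contradicting maximality. ∎

#### B.2.3 An Auxiliary Lemma

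**Lemma 4.** *Let $q$ be univariate, with $\deg q\le5$, $\|q\|=1$ and*
$$\mathbb P(q(Z)\le0)\le e^{-L/2}. \tag{8}$$
*Then $\tilde q=q+\ell^{-4}$ is positive on $[-\ell/2,\ell/2]$.*

*Proof.* We have $|q'|\le C\ell^4$ on $[-\ell,\ell]$. If $q(z)\le-\ell^{-4}$ for some $|z|\le\ell/2$, then $q<0$ on an interval of length $c\ell^{-8}$ around $z$. This interval has probability at least $c\ell^{-8}e^{-(\ell/2+1)^2/2}$, which exceeds $e^{-\ell^2/4}=e^{-L/2}$. ∎

#### B.2.4 Proof of Proposition 3

The hypotheses force $s>L$. We may assume $t\le\ell^2$, since the bound is trivial otherwise. Write $\tau=y/s^2$.

**Step 1: one variable.** Let $q$ have degree at most four and satisfy (8) and $\mathbb P(q(Z)<-y)>e^{-s}$. We show that, for an absolute constant $C_1\ge1$,
$$\mathbb P(|q(Z)|<t\tau)\le C_1\sqrt t/\ell. \tag{9}$$
Rescale $q$ and $y$ so that $\|q\|=1$. If $\tau\le8\ell^{-4}$, the small-ball inequality gives the bound $Ct^{1/4}/\ell$, which suffices.

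Assume $\tau>8\ell^{-4}$. Then $y=\tau s^2>2$, and $|q(z)|<t\tau$ implies $\tilde q(z)<2t\tau$.

Put $M=\sqrt{2s}>\ell$. Since $\mathbb P(|Z|>M)\le e^{-s}$, there is $z_0\in[-M,M]$ with $q(z_0)<-y$. Hence $\tilde q(z_0)<-y/2$, and
$$\tau\le8|\tilde q(z_0)|/M^4. \tag{10}$$

By Lemma 4, $\tilde q$ changes sign. It therefore has a real root, and so at most one pair of nonreal roots. Write
$$\tilde q(z)=A\,Q(z)\prod_{i=1}^j(1-z/a_i),\qquad A>0,\quad a_i\in\mathbb R,\quad |a_i|>\ell/2,$$
where either $Q=1$ and $j\le4$, or $Q(z)=|z-\omega|^2$ with $\omega\notin\mathbb R$ and $j\le2$. Each linear factor is at least $1/2$ on $J=[-\ell/4,\ell/4]$, and has modulus at most $3M/\ell$ at $z_0$.

If $Q=1$, then (10) gives $\tau\le CA\ell^{-4}$. Thus $2t\tau\le CA\ell^{-2}<A/16\le\tilde q$ on $J$. No point of $J$ satisfies $|q|<t\tau$.

If $Q(z)=|z-\omega|^2$, then $|z_0-\omega|\le M(1+|\omega|/\ell)$, and (10) gives
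$$\tau\le72A(1+|\omega|/\ell)^2/\ell^2.$$
Since $\tilde q\ge AQ/4$ on $J$, every $z\in J$ with $|q(z)|<t\tau$ satisfies
$$|z-\omega|\le24(1+|\omega|/\ell)\sqrt t/\ell.$$
If such a $z$ exists, then $\sqrt t\le\ell$ gives $|\omega|\le\ell/4+24+24|\omega|/\ell$, so $|\omega|\le\ell$. All such $z$ therefore lie within $48\sqrt t/\ell$ of $\operatorname{Re}\omega$.

In both cases, adding $\mathbb P(Z\notin J)\le e^{-\ell^2/32}$ proves (9).

**Step 2: any dimension.** Put $\theta=C_1\sqrt t/\ell$, and suppose that $\mathbb P(|Y|<t\tau)>2\theta$. As functions of $\mathbf Z$,
$$\phi_1=\mathbf 1_{\{Y<-y\}}-e^{-s},\qquad \phi_2=\mathbf 1_{\{|Y|<t\tau\}}-\theta-\theta e^L\mathbf 1_{\{Y\le0\}}$$
are bounded and lower semicontinuous, with positive means. By Lemma 3, the restriction $q$ of $Y$ to some parametrized line satisfies
$$\mathbb P(q(Z)<-y)>e^{-s},\qquad \mathbb P(|q(Z)|<t\tau)>\theta,\qquad \mathbb P(q(Z)\le0)\le e^{-L}/\theta.$$
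Since $e^{-L}/\theta\le\ell e^{-L}\le e^{-L/2}$, this contradicts (9). ∎

#### B.2.5 Proof of Proposition 4

**Step 1: one variable.** Let $q$ have degree at most five and satisfy (8), with $\|q\|=1$. A polynomial of degree five has a real root, so Lemma 4 gives
$$\tilde q(z)=(1-az)P(z),\qquad |a|\le2/\ell,\quad\deg P\le4,$$
with $a=0$ if $\deg q\le4$. Since $\|\tilde q-P\|\le C\|P\|/\ell$, we have $1/2\le\|P\|\le2$.

If $1\le s\le L$ and $|z|\le\sqrt{2s}\le\ell$, then $|q(z)|\le3|P(z)|+1\le Cs^2$. If $\tau\ge\ell^{-4}$, $|z|\le\ell/4$ and $|q(z)|<\tau$, then $|P(z)|\le4\tau$.

Apply the Gaussian tail bound and the small-ball inequality for $P$, noting that $e^{-\ell^2/32}\le\tau^{1/4}$. After rescaling, every $q$ of degree at most five that satisfies (8) obeys
$$\mathbb P(|q(Z)|>C_2s^2\|q\|)\le e^{-s},\qquad \mathbb P(|q(Z)|<\tau\|q\|)\le C_2\tau^{1/4} \tag{11}$$
in these ranges of $s$ and $\tau$, with $C_2$ absolute.

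**Step 2: the tail.** Let $\|Y\|_2=1$, so that $\mathbb P(|Y|<2)\ge3/4$. By the small-ball inequality, there is an absolute $C_3$ such that $\mathbb P(|q(Z)|<2)>1/4$ implies $\|q\|\le C_3$.

Suppose that $\mathbb P(|Y|>C_2C_3s^2)>e^{-s}$. Apply Lemma 3 to
$$\mathbf 1_{\{|Y|>C_2C_3s^2\}}-e^{-s}\qquad\text{and}\qquad\mathbf 1_{\{|Y|<2\}}-\tfrac14-\tfrac14e^L\mathbf 1_{\{Y\le0\}}.$$
The second function shows that the resulting $q$ satisfies (8) and $\|q\|\le C_3$. The first then contradicts (11).

**Step 3: the small-ball bound.** Hypercontractivity and the Paley–Zygmund inequality give $\mathbb P(|Y|>1/2)\ge3c_0$ for an absolute $c_0>0$. Put $c_1=\sqrt{c_0}/2<1$.

Suppose that $\mathbb P(|Y|<\tau)>C_2(\tau/c_1)^{1/4}$. Apply Lemma 3 to
$$\mathbf 1_{\{|Y|<\tau\}}-C_2(\tau/c_1)^{1/4}\qquad\text{and}\qquad\mathbf 1_{\{|Y|>1/2\}}-c_0-c_0e^L\mathbf 1_{\{Y\le0\}}.$$
The second function shows that the resulting $q$ satisfies (8) and $\|q\|\ge c_1$. The first again contradicts (11). ∎

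### B.3 Proof of Theorem 2

Propositions 1 and 2 give all the lower bounds, because (3) accepts any polynomial of degree at most $r$. The remaining claims are trivial for constant $Y$, so let $Y\in\mathcal P_r$.

#### B.3.1 Relative Degrees One and Two

Hypercontractivity gives $\mathbb E[e^{t|Y|}]<\infty$ for small $t>0$. The law of $Y$ is therefore determined by its moments. Choose $\nu_N\in\mathcal M_N(Y)$ with $\nu_N((-\infty,0))\ge\rho_N(Y)-1/N$. By the method of moments, $\nu_N$ converges weakly to the law of $Y$. Since $Y$ has no atom at zero, $\rho_N(Y)\to\mathbb P(Y<0)$.

#### B.3.2 Normalization for the Other Cases

There is an absolute $C_4\ge1$ such that $\mathbb P(|Y|>C_4s^2\|Y\|_2)\le e^{-s}$ in the following ranges. For $r\le4$ it holds for all $s\ge2$, by hypercontractivity and Markov's inequality for the $s$-th moment. For $r=5$ it holds for $2\le s\le L$, by Proposition 4.

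The quantity $\rho$ is invariant under positive scaling, so we normalize $\|Y\|_2=\sigma:=1/(16C_4)$. In the same ranges,
$$\mathbb P\big(4\sqrt{|Y|}>s\big)\le e^{-s}. \tag{12}$$
Put $\eta=\varepsilon\sigma\le1$. We use two elementary relations:
$$G_\Omega(-\eta)=\int_0^1\cosh(t\Omega\sqrt\eta)\,dt\ge\tfrac14e^{\Omega\sqrt\eta/2}, \tag{13}$$
$$\mathbb E\min(1,\tau/|Y|)=\int_1^\infty\mathbb P(|Y|<t\tau)\,t^{-2}\,dt\qquad(\tau>0). \tag{14}$$

#### B.3.3 Relative Degrees Three and Four

By (12), $\mathbb E[e^{2\sqrt{|Y|}}]<\infty$. Let $N\to\infty$ in (6), using (5) on $\{Y\ge0\}$ and monotone convergence on $\{Y<0\}$. Together with (13), this gives
$$\rho(Y+\eta)\le16e^{-\Omega\sqrt\eta}\,\mathbb E[G_\Omega(Y)^2].$$
It suffices to find $\Omega\ge c\ell$ with $\mathbb E[G_\Omega(Y)^2]\le C/\ell$.

If $Y>0$ almost surely, this expectation tends to zero as $\Omega\to\infty$, and we are done. Otherwise define $\beta>0$ by
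$$\beta^2=\sup\{y/s^2:\ y,s>0,\ \mathbb P(Y<-y)>e^{-s}\}.$$
Every admissible $s$ exceeds $L$, so $\beta$ is finite by (12). Passing to the supremum in Proposition 3 gives, with $C_5$ absolute,
$$\mathbb P(|Y|<t\beta^2)\le C_5\sqrt t/\ell\qquad(t\ge1). \tag{15}$$

Take $\Omega=1/(8\beta)$. For $t=\ell^2/(4C_5^2)\ge1$, (15) gives $\mathbb P(|Y|\ge t\beta^2)\ge1/2$. Hence $t\beta^2\le\sqrt2\,\sigma$, and $\Omega\ge c\ell$.

On $\{Y>0\}$ we have $G_\Omega(Y)^2\le64\min(1,\beta^2/|Y|)$. By (14) and (15), this event contributes at most $C/\ell$.

For the negative part, let $V=\sqrt{Y_-}/\beta$. The definition of $\beta$ gives $\mathbb P(V>s)\le e^{-s}$ for all $s>0$, so $\mathbb E[e^{V/2}]\le2$. By Lemma 2 and the Cauchy–Schwarz inequality,
$$\mathbb E[G_\Omega(Y)^2;\,Y<0]\le\mathbb E[e^{V/4};\,Y<0]\le\sqrt{2\delta}\le1/\ell.$$
This proves the upper bound in part 2.

#### B.3.4 Relative Degree Five

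Take $N=\lceil\sqrt L\rceil$ and $\Omega=\frac18\log L$, so that $\Delta\le L^{1/4}e^{-L^{1/4}}$ in (5). Let $\mathcal E=\{0\le Y\le L^2/16\}$. By (12) and the bound on the true risk,
$$\mathbb P(\mathcal E^c)\le2e^{-L},\qquad \mathbb E[e^{2\sqrt{|Y|}};\,\mathcal E]\le C.$$
Since $\Omega^{-2}/\sigma\ge\ell^{-4}$, we may combine (5), (14) and Proposition 4 to obtain
$$\mathbb E[G_{N,\Omega}(Y)^2;\,\mathcal E]\le2\,\mathbb E\min\big(1,\Omega^{-2}/|Y|\big)+C\Delta^2\le C\Omega^{-1/2}.$$

For every real $y$, the signs of the coefficients in Lemma 2 give
$$|G_{N,\Omega}(y)|\le G_{N,\Omega}(-1)\max(1,|y|)^N\le e^\Omega\max(1,|y|)^N.$$
By the Cauchy–Schwarz inequality and hypercontractivity,
$$\mathbb E[G_{N,\Omega}(Y)^2;\,\mathcal E^c]\le e^{2\Omega}\big(1+\mathbb E|Y|^{4N}\big)^{1/2}(2e^{-L})^{1/2}\le2L^{1/4}(4N)^{5N}e^{-L/2}\le e^{-L/4}.$$

Finally, $G_\Omega(-\eta)\ge1$ and $\Delta\le1/2$, so (5) gives $G_{N,\Omega}(-\eta)\ge G_\Omega(-\eta)/2$. Inequalities (6) and (13) now yield
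$$\rho_{2N}(Y+\eta)\le C\Omega^{-1/2}e^{-\Omega\sqrt\eta}\le\frac{C}{\sqrt{\log L}}\,L^{-c\sqrt\varepsilon}.$$
This proves the upper bound in part 3. ∎
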